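# On randomized interior-point algorithms for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider algorithms for linear programming that see the constraint matrix only through Newton systems and matrix-vector products. On problems with $n$ variables, every such algorithm, deterministic or randomized, needs
$$\Omega\big(\min\{n^{1/5}t^{2/5},\,n^{1/3}\}/\log^2 n\big)$$
queries in the worst case to attain precision $t\ge 18\log_2 n$. The systems are solved exactly, with any positive definite scaling matrix and any right-hand side. A point on the central path is supplied, and all other computation is free. For $t=O(\log n)$ the hard problems are well conditioned. The proof rests on a formula for the distribution of a Gaussian matrix after adaptively chosen Newton steps. The bound does not match the upper bound $O(n^{0.5}t)$.

**Key words:** Linear programming, interior point algorithms, randomized algorithms, lower bounds.

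## 1 Introduction

This paper shows that no randomized algorithm built from Newton steps can achieve, on every problem, the logarithmic iteration counts that interior-point methods show in practice.

We work with the pair
$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in R^{m\times n}$ is real and has full row rank. A strictly feasible pair $(x,s)$ lies on the central path if all the products $x_js_j$ are equal. As in Mizuno, Todd and Ye [15], an algorithm *attains precision $t$* if it takes a duality gap of at most $2^t$ to one of at most $2^{-t}$.

The predictor-corrector algorithm of [15] does this in $O(n^{0.5}t)$ iterations. That paper also argues heuristically that $O(n^{0.25}t)$ iterations should be typical, and $O(t\log n)$ in a wide neighborhood of the path. The argument treats the scaled null space as a fresh random subspace at each iteration. Its authors name two rigorous alternatives: make the problem random, or make the algorithm random. They also identify the obstacle to the first, which is the unknown distribution that earlier iterations induce on the subspace.

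The second alternative is a serious one. For any fixed subspace, a right-hand side with random signs has a delocalized projection, which is the property the heuristic needs. Random right-hand sides are also used by Lee and Sidford [14] to estimate the weights in a method whose iteration bound depends on the square root of the rank. One may therefore ask whether some randomized choice of scalings and right-hand sides always achieves a bound like $O(t\log n)$.

We prove that none does. An algorithm may solve exactly any system
$$Hd_x+A^Td_y=f_1,\qquad Ad_x=f_2, \tag{1}$$
with $H$ symmetric positive definite, and it may multiply vectors by $A$ and $A^T$. It has no other access to $A$. The primal-dual direction corresponds to $H=X^{-1}S$, where $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$, but $H$ may equally be the Hessian of any other barrier. The iterates need not be feasible or near any path. For $t\ge18\log_2n$, we show that
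$$\Omega\big(\min\{n^{1/5}t^{2/5},\,n^{1/3}\}/\log^2n\big)$$
such operations are needed. This is about $n^{1/5}$ at polynomial accuracy and about $n^{1/3}$ for an exact solution.

The published lower bounds that we know for interior-point methods restrict the iterates. Todd and Ye [19] obtain $\Omega(n^{1/3})$ iterations for a class of long-step algorithms. Allamigeon et al. [1] obtain exponential bounds, at very high precision, for methods that stay in a neighborhood of the central path. Dunagan, Spielman and Teng [6] ask whether a bound $\Omega(n^\epsilon)$ can hold on well-conditioned problems. Corollary 1 answers this for all algorithms in our model.

Lower bounds for unrestricted randomized algorithms are known when only matrix-vector products are allowed; see Braverman et al. [4], Dereziński, Epperly and Meyer [5], and Wu and Fang [21]. These use the fact that the unexplored part of a Gaussian matrix remains Gaussian. That fact fails for (1), whose solution depends on all of $A$. The recent method of Jiang, Kyng and Zöcklein [11] has logarithmically many outer iterations, but it forms an entire projection matrix in each, so it does not conflict with our result.

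Our problems hide a chain of large entries in a sequence of Gaussian blocks, in the manner of pointer chasing [18]. The proof has three parts.

- The distribution induced by $q$ Newton steps is a Gaussian multiplied by $q$ determinants.
- This factor has low degree in each column, so a new link of the chain can be inserted at a random position without changing earlier answers and almost without changing the distribution.
- One Newton step can follow only $O(\log n)$ new links.

The first part is a calculation of Kac–Rice type [2]. The second resembles the hybrid argument of [3]. Low-rank changes that preserve earlier answers are used for deterministic algorithms by Hadiji et al. [9] and Kornowski and Shamir [13], following the resisting oracles of Nemirovski and Yudin [17].

Section 2 gives the model and the problems. Section 3 studies the induced distribution. Section 4 shows how links are inserted, and Section 5 bounds the progress of one Newton step. The lower bound is proved in Section 6, and Section 7 discusses what remains open.

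## 2 Preliminaries

We write $e$ for the vector of ones and $e_a$ for a unit vector. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The $p$th largest singular value is $\sigma_p$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line. Throughout, $n$ is large and $L:=\lceil\log_2n\rceil$.

An algorithm is given $b$, $c$ and a point on the central path. It then makes queries of two kinds.

- In a *Newton query* it chooses a symmetric positive definite $H$ and $f\in R^{n+m}$. It receives $z=(d_x,d_y)=K^{-1}f$, where
$$K:=\begin{pmatrix}H&A^T\\A&0\end{pmatrix}.$$
- In a *product query* it chooses $z=(d_x,d_y)$. It receives $Ad_x$ and $A^Td_y$.

By (1), a Newton query also reveals $Ad_x$ and $A^Td_y$. The queries and the output are arbitrary Borel functions of the earlier answers and of a random seed. An iteration of any of the algorithms in [15] uses at most two queries.

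We now describe the problems. Let $\theta:=1+3\sqrt L$, and let $k$, $w$ and $\lambda$ satisfy $2(k+1)w+2\le n$ and $4\theta\le\lambda\le w$. Put $a_1=1$, and let $a_2,\dots,a_{k+1}$ be independent and uniform on $\{1,\dots,w\}$. Let $G_1,\dots,G_k$ be independent $w\times w$ matrices with independent standard normal entries. Define
$$h_j:=e_{a_{j+1}}-e/w,\qquad M_j:=G_j+\lambda h_je_{a_j}^T. \tag{2}$$
We call the rank-one term the $j$th *link*. Note that
$$\mathrm E\,h_j=0,\qquad \mathrm E\,h_jh_j^T\preceq I/w. \tag{3}$$

Let $\rho:=1+3\theta/\lambda$, $\kappa_j:=3\theta\rho^{k-j}$ for $j\le k$, and $\kappa_{k+1}:=\lambda$. Consider the following problem in nonnegative vectors $x_j,\tilde x_j\in R^w$:
$$\begin{array}{ll}\text{minimize}&\sum_{j=1}^{k+1}\kappa_je^Tx_j\\ \text{subject to}&-\lambda x_1+\tilde x_0=-\lambda e_1,\\ &(M_j-\theta ee^T)x_j-\lambda x_{j+1}+\tilde x_j=0,\quad j=1,\dots,k.\end{array}$$
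Pad it to $n-2$ variables with zero columns of zero cost, and call its data $(A_0,b_0,c_0)$.

To obtain a central starting point we use the usual artificial problem [12, 16]. Let $\Lambda:=k\theta/\lambda$ and $\Omega:=n^4\exp(3\Lambda)$. Our problem (P) is
$$\begin{array}{ll}\text{minimize}&c_0^Tx+\Omega^2\xi\\ \text{subject to}&A_0x+(b_0-\Omega A_0e)\xi=b_0,\\ &(\Omega e-c_0)^Tx+\zeta=\Omega(\Omega e-c_0)^Te+\Omega^2,\qquad x,\xi,\zeta\ge0.\end{array} \tag{4}$$
The point $(x,\xi,\zeta)=(\Omega e,1,\Omega^2)$, with dual multipliers $(0,-1)$, has dual slacks $(\Omega e,\Omega^2,1)$. It is therefore central, with gap $n\Omega^2$. Neither this point nor $b$ nor $c$ depends on the $G_j$ or on $a_2,\dots,a_{k+1}$.

**Lemma 1** *Suppose that all entries of the $G_j$ are at most $\theta-1$ in absolute value. Let a feasible solution of (4) have objective value within $\epsilon:=\exp(-4\Lambda)/n$ of the optimum. Then the unique largest component of its block $x_{k+1}$ has index $a_{k+1}$.*

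**Proof.** The entry $\mu_j$ of $M_j-\theta ee^T$ in position $(a_{j+1},a_j)$ lies in $[\lambda-2\theta,\lambda]$. All other entries lie in $[-2\theta,0]$. Hence
$$x_j^*=\Big(\prod_{l<j}\mu_l/\lambda\Big)e_{a_j},$$
with slacks in $[0,2\theta]$, is feasible for $(A_0,b_0,c_0)$.

For the dual, give the $j$th block of rows the multiplier $y_j^*=-\eta_je_{a_{j+1}}$, for $0\le j\le k$, where
$$\eta_k=1,\qquad \eta_{j-1}=(\kappa_j+\mu_j\eta_j)/\lambda.$$
By induction $0<\eta_j\le\rho^{k-j}\le\exp(3\Lambda)$. The dual slack of component $a_j$ of $x_j$ is zero. That of any other component is at least $\kappa_j-2\theta\eta_j\ge1$ if $j\le k$, and equals $\lambda$ if $j=k+1$. The slack $\tilde x_j^*$ vanishes in row $a_{j+1}$. Thus the two solutions are feasible and complementary.

They extend to optimal solutions of (4), with $\xi=0$ and last multiplier zero. Indeed,
$$\zeta=(\Omega e-c_0)^T(\Omega e-x^*)+\Omega^2>0.$$
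Moreover $\|b_0-\Omega A_0e\|_\infty\le2n^2\Omega$ and $\|y^*\|_1\le n\exp(3\Lambda)$, so the dual slack of $\xi$ is at least $\Omega^2/2$.

In an $\epsilon$-optimal solution, the components of the $x_j$ other than the $(x_j)_{a_j}$ therefore sum to at most $\epsilon$. Also $\xi\le2\epsilon/\Omega^2$, so $\|A_0x-b_0\|_\infty\le\epsilon$. The constraints now give
$$(x_1)_{a_1}\ge1-\epsilon,\qquad (x_{j+1})_{a_{j+1}}\ge(\mu_j/\lambda)(x_j)_{a_j}-\epsilon.$$
Since $\exp(-4\theta/\lambda)\le\mu_j/\lambda\le1$, we obtain $(x_{k+1})_{a_{k+1}}\ge\exp(-4\Lambda)-(k+1)\epsilon>\epsilon$. □

It remains to show that $a_{k+1}$ is hard to find. For this we regard $M=(M_1,\dots,M_k)$ as an arbitrary point of $R^{kw^2}$, and use only two properties of the matrix $A$ of (4).

**(A1)** The blocks $M_j$ occupy disjoint sets of rows and disjoint sets of columns. Once the vectors $M_je$ are known, $A$ is a known matrix plus these blocks.

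**(A2)** The columns that meet no block contain a nonsingular $m\times m$ submatrix, namely the columns of the $\tilde x_j$ and $\zeta$.

## 3 The induced distribution

Fix a deterministic algorithm that makes $q\ge1$ queries, with $q+1<w$. Before it starts we reveal the vectors $M_je$. We regard this as query 0, a product query with $d_x=e$ and $d_y=0$. The *transcript* $\tau_r=\tau_r(M)$ is the list of answers to queries $0,\dots,r$.

For a vector $z=(d_x,d_y)$, let $u_j$ be the part of $d_x$ in the columns of $M_j$, and let $v_j$ be the part of $d_y$ in the rows of $M_j$. Let $I_j,J_j:R^w\to R^{n+m}$ insert a vector in these two positions. By (A1), a query reveals $M_ju_j$ and $M_j^Tv_j$.

Given a transcript, let $X_j$ and $Y_j$ be the spans of the vectors $u_j$ and $v_j$ that occur in it. Let $P_j$ and $Q_j$ be the orthogonal projections onto $X_j^\perp$ and $Y_j^\perp$. The points $M$ with transcript $\tau$ form an affine space $\mathcal L_\tau$. Its directions are the $E=(E_1,\dots,E_k)$ with $E_j=Q_jE_jP_j$. For such $E$ we have $K(M+E)=K(M)+\hat E$, where
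$$\hat Ez=\sum_j\big(I_jE_j^Tv_j+J_jE_ju_j\big). \tag{5}$$

**Lemma 2** *For each $r$ there are a measure $\nu_r$ on transcripts and functions $F_\tau=\Delta_1\cdots\Delta_r$ on $\mathcal L_\tau$ such that, for all Borel $\phi\ge0$,*
$$\int\phi(M)\,dM=\int\!\!\int_{\mathcal L_\tau}\phi(M)F_\tau(M)\,dM\;\nu_r(d\tau). \tag{6}$$
*Each $\Delta_s$ is positive. If one block $M_j$ is changed by $gd^T$, with $g\in Y_j^\perp$ and $d\in X_j^\perp$, then $\Delta_s$ is a sum of squares of affine functions of $g$ for fixed $d$, and of $d$ for fixed $g$.*

**Proof.** We use induction on $r$. It suffices to decompose Lebesgue measure on $\mathcal L=\mathcal L_{\tau_{r-1}}$ according to the answer to query $r$. The answer to a product query is affine in $M$, so Fubini's theorem gives the claim with $\Delta_r=1$. This also covers query 0.

For a Newton query, $z$ is a smooth rational function on $\mathcal L$. Its derivative in direction $E$ is $-K^{-1}\hat Ez$.

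We first show that $P_ju_j$ vanishes identically on $\mathcal L$ if and only if $Q_jv_j$ does. Suppose that $P_ju_j\equiv0$ but $Q_jv_j\ne0$ at some point. Take $E_j=(Q_jv_j)d^T$ with $0\ne d\in X_j^\perp$. The derivative of $d^Tu_j$ in this direction is
$$-\|Q_jv_j\|^2\,(I_jd)^TK^{-1}(I_jd).$$
The upper left block of $K^{-1}$ is positive semidefinite, and its kernel is the row space of $A$. By (A2) the derivative is nonzero, which is a contradiction. The converse is proved in the same way, because the lower right block $-(AH^{-1}A^T)^{-1}$ is negative definite.

Call block $j$ *idle* if both vectors vanish identically. By (5), $z$ does not depend on the idle blocks. By Fubini's theorem we may fix them at reference values determined by $\tau_{r-1}$, and we do so for the rest of the proof. For the other blocks, both vectors are nonzero on an open set of full measure.

On that set, the map $B_z:E\mapsto\hat Ez$ depends only on $z$. Its range $\mathcal N_z$ is the direct sum, over the blocks that are not idle, of the spaces
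$$\{I_jd+J_jg:\ d\in X_j^\perp,\ g\in Y_j^\perp,\ d^Tu_j=g^Tv_j\}.$$
So the derivative of $z$ has constant rank. The coarea formula [8, 3.2.22] then writes Lebesgue measure as an integral, over $z$, of Lebesgue measure on the level sets divided by the Jacobian.

Write $\mathrm{vol}(K|\mathcal N)$ for the factor by which $K$ multiplies volumes in a subspace $\mathcal N$. The Jacobian is the Jacobian of $B_z$ times $\mathrm{vol}(K^{-1}|\mathcal N_z)$. Since $K$ is symmetric, Jacobi's identity for complementary minors gives
$$\mathrm{vol}(K^{-1}|\mathcal N_z)=\mathrm{vol}(K|\mathcal N_z^\perp)/|\det K|.$$

For a block $j$ that is not idle, the corresponding part of any vector in $\mathcal N_z^\perp$ lies in $(X_j\times Y_j)+R\,(u_j,-v_j)$. Such vectors are annihilated by $\hat E$ whenever $E$ is parallel to the level set. Hence $\mathrm{vol}(K|\mathcal N_z^\perp)$ is constant on the level set. The density on the level set is thus proportional to $|\det K|$, and so to
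$$\Delta_r:=\det(AH^{-1}A^T)>0.$$
By the Cauchy–Binet formula, $\Delta_r$ is the sum of the squares of the maximal minors of $AH^{-1/2}$. Each minor is affine in either factor of a rank-one change. □

Suppose $M$ is Gaussian with identity covariance and any mean. By Lemma 2, its conditional density given $\tau$ is the restricted Gaussian density times $F_\tau$, suitably normalized. If we condition further on all but one column or row direction of one block, we are in the setting of the next lemma.

**Lemma 3** *Let $\varphi$ be a Gaussian density with identity covariance. Let $F$ be a product of at most $q$ positive functions $\Delta_s$, each a sum of squares of affine functions. Let $g$ have density proportional to $F\varphi$, and put $\gamma_s:=\nabla\Delta_s(g)/(2\Delta_s(g))$.*

*a) $\mathrm E\big(\|\sum_s\gamma_s\|^2+\sum_s\|\gamma_s\|^2\big)\le4q$.*

*b) For every Borel set $\mathcal S$, $\Pr(g\in\mathcal S)\le9^q\big(\int_{\mathcal S}\varphi\big)^{1/2}$.*

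*c) If $\sum_s(\gamma_s^Th)^2\le1/4$, then*
$$\log\frac{F(g+h)}{F(g)}\ge2\sum_s\gamma_s^Th-2\sum_s(\gamma_s^Th)^2.$$

**Proof.** After a translation, $\varphi$ has mean zero. Write $\mathrm E_\varphi$ for expectation under $\varphi$.

a) Expand $F=\sum f^2$, where each $f=\prod_s\ell_s$ is a product of affine functions. The Cauchy–Schwarz inequality gives
$$F\Big\|\sum_s\gamma_s\Big\|^2\le\sum_f\|\nabla f\|^2$$
and
$$F\sum_s\|\gamma_s\|^2\le\sum_f\sum_s\|\nabla\ell_s\|^2\prod_{s'\ne s}\ell_{s'}^2=\sum_f\big(\|\nabla f\|^2-f\,\mathrm{tr}\nabla^2f\big).$$
Since $f$ has degree at most $q$, its Hermite expansion shows that $\mathrm E_\varphi\|\nabla f\|^2\le q\,\mathrm E_\varphi f^2$.

After a rotation, $f$ depends on only $q'\le q$ coordinates. Integrating by parts in these coordinates,
$$-\mathrm E_\varphi f\,\mathrm{tr}\nabla^2f=\mathrm E_\varphi\|\nabla f\|^2-\tfrac12\mathrm E_\varphi(\|g\|^2-q')f^2\le\tfrac32q\,\mathrm E_\varphi f^2.$$
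Sum over $f$ and divide by $\mathrm E_\varphi F$.

b) Gaussian hypercontractivity [10, Chapter 5] states that $\|F\|_4\le3^{D/2}\|F\|_2$ in $L^p(\varphi)$ for a polynomial of degree $D$. With Hölder's inequality this gives $\|F\|_2\le3^D\|F\|_1$. Here $D\le2q$, and the claim follows from Cauchy–Schwarz.

c) The function $\sqrt{\Delta_s}$ is convex, so $\sqrt{\Delta_s(g+h)}\ge\sqrt{\Delta_s(g)}\,(1+\gamma_s^Th)$. Now use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. □

Part (a) does not involve the dimension. A column has $w$ entries, so a typical entry receives only a share $O(q/w)$ of the bound.

We also need to know that the noise in a block cannot be filtered out of the solution of a Newton system.

**Lemma 4** *Let $M$ be Gaussian with identity covariance and any mean. Fix $r\le q$ and $j$, and take the projections from $\tau_{r-1}$. Let $T:R^{n+m}\to R^w$ be a linear map that depends only on $\tau_{r-1}$ and the blocks other than $M_j$. Put $p_0:=q+L+8$. With probability at least $1-n^{-7}$, if query $r$ is a Newton query with answer $z$, then for all $p\ge p_0$*
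$$\sigma_p(TK^{-1}J_jQ_j)\,\|P_ju_j\|\le\frac{C\sqrt w}{p}\|Tz\|,$$
$$\sigma_p(TK^{-1}I_jP_j)\,\|Q_jv_j\|\le\frac{C\sqrt w}{p}\|Tz\|.$$

**Proof.** We prove the first inequality. The second follows by exchanging rows and columns. Put $R:=TK^{-1}J_jQ_j$ and condition on $\tau_{r-1}$. We may assume $p\le\dim Y_j^\perp$, since otherwise $\sigma_p(R)=0$.

Fix a unit vector $d\in X_j^\perp$ and let $g:=Q_jM_jd$. Let $M^\circ$ be $M$ with $gd^T$ subtracted from block $j$, and condition on $M^\circ$. Denote the corresponding matrix and answer by $K^\circ$ and $z^\circ$. By (5),
$$Tz=Tz^\circ-(g^Tv_j)\,T(K^\circ)^{-1}I_jd-(d^Tu_j)\,T(K^\circ)^{-1}J_jg.$$
Let $\Pi$ project onto the orthogonal complement of the two fixed vectors $Tz^\circ$ and $T(K^\circ)^{-1}I_jd$. Put $R^\circ:=\Pi T(K^\circ)^{-1}J_jQ_j$. Then
$$\|Tz\|\ge|d^Tu_j|\,\|R^\circ g\|.$$

The difference $R-R^\circ$ has rank at most 4, so $\sigma_{p-4}(R^\circ)\ge\sigma_p(R)$. Hence $\|R^\circ g\|\ge\sigma_p(R)\|g'\|$, where $g'$ is the projection of $g$ on a fixed subspace of dimension $p-4$. Under a Gaussian density, $\|g'\|\le\delta\sqrt p$ has probability at most $(C\delta)^{p-4}$. By Lemma 3(b), for small $\delta$,
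$$\|Tz\|\ge\delta\sqrt p\;|d^Tu_j|\;\sigma_p(R) \tag{7}$$
except with probability $9^q(C\delta)^{p/4}$.

Split an orthonormal basis of $X_j^\perp$ into at most $2w/p$ groups of size at most $p$. In the unit sphere spanned by each group, take a $1/2$-net with at most $5^p$ points. Whatever $u_j$ is, some net point $d$ satisfies
$$|d^Tu_j|\ge\tfrac12\sqrt{p/(2w)}\,\|P_ju_j\|.$$
The probability that (7) fails at some net point is at most $w\big(45(C\delta)^{1/4}\big)^p$. For a small absolute constant $\delta$ this is at most $w\,2^{-10p}\le n^{-9}$. A union bound over $p$ completes the proof. □

## 4 Inserting the links

From now on $k=(q+1)L$. Write $a=(a_1,\dots,a_{k+1})$. Let $\Pr_i$ be the law of $(a,M)$ when $M_j$ is given by (2) for $j\le i$ and $M_j=G_j$ for $j>i$. Thus $\Pr_k$ is the law of our problem. Probabilities and expectations without a subscript refer to the underlying variables $(a,G)$.

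We imitate $\Pr_k$ by inserting the links in batches of $L$, one batch after each query. Link $i$ belongs to batch $r(i):=\lfloor(i-1)/L\rfloor$.

Put $M^0:=G$. Given $M^{i-1}$, take $P_i$, $Q_i$ and $F$ from the transcript $\tau_{r(i)}(M^{i-1})$. Obtain $M^i$ by adding
$$\lambda\,Q_ih_ie_{a_i}^TP_i \tag{8}$$
to block $i$. This does not change that transcript. Note that $M^i$ depends only on $G$ and $a_1,\dots,a_{i+1}$, and that block $i$ of $M^{i-1}$ is $G_i$.

The part of the link that (8) omits is
$$N_i:=\lambda\big(h_ie_{a_i}^T-Q_ih_ie_{a_i}^TP_i\big).$$
Define $Z_0:=0$ and
$$Z_i:=Z_{i-1}+\log\frac{F(M^i)}{F(M^{i-1})}+\mathrm{tr}(G_i^TN_i)-\tfrac12\|N_i\|_F^2. \tag{9}$$

**Lemma 5** *For all Borel $\phi\ge0$, $\ \mathrm E\big[\phi(a,M^i)\exp(Z_i)\big]=\mathrm E_i\,\phi(a,M)$.*

**Proof.** The case $i=0$ is clear. Fix $a$, let $\pi_i$ be the density of $M$ under $\Pr_i$, and let $\Phi$ be the map $M^{i-1}\mapsto M^i$. Block $i$ of $M^i$ differs from its mean under $\Pr_i$ by $G_i-N_i$. Therefore, with $M=M^{i-1}$,
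$$\exp(Z_i-Z_{i-1})=\frac{F(\Phi M)\,\pi_i(\Phi M)}{F(M)\,\pi_{i-1}(M)}.$$
By induction, the left side of the claim is the average over $a$ of
$$\int\phi(a,\Phi M)\,\pi_i(\Phi M)\,\frac{F(\Phi M)}{F(M)}\,dM.$$
The map $\Phi$ is a translation on each $\mathcal L_\tau$. By (6), the integral equals $\int\phi\,\pi_i\,dM$. □

Let $\mathcal A_i$ be the event that $Z_0,\dots,Z_i\ge-1/10$. Lemma 5 gives
$$\mathrm E\big[\phi(a,M^i);\,\mathcal A_i\big]\le\exp(1/10)\,\mathrm E_i\,\phi(a,M). \tag{16}$$
We shall show that $\mathcal A_k$ is likely.

For this, each link must start in a column about which little is known. With $X_i$ and $Y_i$ taken from $\tau_{r(i)}(M^{i-1})$, define
$$\omega_i:=\|\mathrm{proj}_{X_i}e_{a_i}\|^2+\|\mathrm{proj}_{G_i^TY_i}e_{a_i}\|^2.$$
If link $i$ is not the first of its batch, then $a_i$ is independent of both subspaces, and
$$\mathrm E\,\omega_i\le2(q+1)/w. \tag{10}$$
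Also $\omega_1=1/w$. For the first link of any later batch, the algorithm has made one query since $a_i$ was drawn. The next section deals with this case.

## 5 The progress of one Newton step

**Lemma 6** *There is an event $\mathcal B$ with $\Pr(\mathcal B)\le Ck\lambda L/\sqrt w$ such that*
$$\sum_{i=1}^k\mathrm E\big[\omega_i;\ \mathcal A_{i-1}\setminus\mathcal B\big]\le Ck^2/w.$$

**Proof.** By (10) we need only consider $i=rL+1$ with $1\le r\le q$. Put $M:=M^{i-1}$ and $B:=M^{i-L-1}$. These differ by the links $l=i-L,\dots,i-1$ and have the same transcript $\tau_{r-1}$. In this proof all spans and projections are taken from $\tau_{r-1}$. The indices $a_{i-L+1},\dots,a_i$ are independent of $B$.

If query $r$ is a product query, its vector $z$ does not depend on these indices, and (10) holds again. So let it be a Newton query, with answer $z$ at $M$ and $z^B$ at $B$. By (5) and (8),
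$$z=z^B-\lambda\sum_{l=i-L}^{i-1}K(B)^{-1}\big(\alpha_lJ_lQ_lh_l+\beta_lI_lP_le_{a_l}\big), \tag{11}$$
where $\alpha_l:=e_{a_l}^TP_lu_l$ and $\beta_l:=h_l^TQ_lv_l$ are computed from $z$.

For $i-L<j\le i$, consider the following pairs $(T,g)$:

- $Tz=P_ju_j$ and $g=e_{a_j}$;
- $Tz=Q_{j-1}v_{j-1}$ and $g=h_{j-1}$;
- for $j=i$ only, $Tz=\Pi G_i^Tv_i$ and $g=e_{a_i}$, where $\Pi$ projects onto $(G_i^TY_i)^\perp$.

Let $m_j$ be the largest of the corresponding ratios $|g^TTz|/\|Tz\|$, with $0/0=0$. Put $m_{i-L}:=1$ and $m_{i+1}:=0$. Then
$$|\alpha_l|\le m_l\|P_lu_l\|,\qquad|\beta_l|\le m_{l+1}\|Q_lv_l\|. \tag{12}$$
Query $r$ adds at most one vector to each of the two spans that define $\omega_i$. Hence
$$\omega_i\le\omega_i'+2m_i^2, \tag{13}$$
where $\omega_i'$ is defined from $\tau_{r-1}$ and satisfies (10).

We now derive a recurrence for the $m_j$. Fix $j$ and a pair $(T,g)$, and apply $T$ to (11). Apart from the scalar coefficients, at most two terms depend on $a_j$. They are those with coefficients $\alpha_{j-1}$ and $\beta_j$, and the second is absent when $j=i$. Each has the form $-\lambda cRg'$, where $c$ is the coefficient, $g'$ is $h_{j-1}$ or $e_{a_j}$, and
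$$R=TK(B)^{-1}J_{j-1}Q_{j-1}\qquad\text{or}\qquad R=TK(B)^{-1}I_jP_j.$$
Write $R=R'+R''$, where $R'$ is a best approximation of rank $p_0+2L$.

Let $V$ be spanned by $Tz^B$, by the vectors in all the other terms, and by the ranges of the matrices $R'$. Then $V$ is independent of $a_j$, and $\dim V\le C(q+L)$. With $\Pi_V$ the orthogonal projection onto $V$,
$$|g^TTz|\le\|\Pi_Vg\|\,\|Tz\|+\lambda\sum|c|\,\big|g^T(I-\Pi_V)R''g'\big|, \tag{14}$$
where the sum has at most two terms. Also $\mathrm E\|\Pi_Vg\|^2\le C(q+L)/w$.

We bound each term of the sum in two steps. First, $K(B)^{-1}-K(M)^{-1}$ has rank at most $2L$. So $\sigma_{p+2L}(R)$ is at most the $p$th singular value of the same matrix formed with $K(M)$. Apply Lemma 4 under $\Pr_{i-1}$, conditionally on $a$, and sum over $p$. The lemma applies to the third pair because $G_i$ is block $i$ of $M$, whereas the relevant term comes from block $i-1$. We then transfer the result to $M^{i-1}$ by Lemma 5. On $\mathcal A_{i-1}$, outside an event of probability at most $2n^{-7}$, we get
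$$\mathsf n\,\|R''\|_*\le C_1L\sqrt w\,\|Tz\|,$$
where $\mathsf n$ is $\|P_{j-1}u_{j-1}\|$ or $\|Q_jv_j\|$ respectively.

Second, each of $g$ and $g'$ is the image of $e_{a_j}$ under a fixed matrix of norm at most one. For any matrix $W$ we have $\sum_a|W_{aa}|\le\|W\|_*$. Averaging over $a_j$ alone therefore gives
$$\mathrm E_{a_j}\big|g^T(I-\Pi_V)R''g'\big|\le\|R''\|_*/w.$$
By Markov's inequality, outside an event of probability at most $8C_1\lambda L/\sqrt w$,
$$\big|g^T(I-\Pi_V)R''g'\big|\le\frac{\|R''\|_*}{8C_1\lambda L\sqrt w}.$$

Let $\mathcal B$ be the union of these exceptional events over all $r$, $j$, pairs and terms. There are $O(k)$ of them, which gives the bound on $\Pr(\mathcal B)$.

For the present $r$, let $\varepsilon$ be the largest of the at most $3L$ numbers $\|\Pi_Vg\|$. Then $\mathrm E\,\varepsilon^2\le CL(q+L)/w$. On $\mathcal A_{i-1}\setminus\mathcal B$, (12), (14) and the two estimates give
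$$m_j\le\varepsilon+\tfrac18(m_{j-1}+m_{j+1}),\qquad i-L<j\le i.$$
The sequence $\frac43\varepsilon+2^{-(j-i+L)}$ satisfies the reverse inequality, and it dominates $m_j$ at $j=i-L$ and $j=i+1$. If $m_j$ exceeded it anywhere, the largest excess would be at most a quarter of itself. Hence
$$m_i\le\tfrac43\varepsilon+2^{-L}.$$
By (13), each of the $q$ indices $i=rL+1$ contributes at most $CL(q+L)/w$ to the sum. Since $qL\le k$ and $q+L\le k$, the result follows. □

## 6 The lower bound

We can now show that the end of the chain stays hidden.

**Theorem 1** *Let $k=(q+1)L$ and $w\ge C_0k^2\lambda^2L^2$, where $C_0$ is a sufficiently large absolute constant. Under $\Pr_k$, a deterministic algorithm that makes $q$ queries outputs $a_{k+1}$ with probability at most $1/5$.*

**Proof.** We first show that $\Pr(\mathcal A_k)\ge0.9$. Let $\mathcal G_{i-1}$ be the $\sigma$-field generated by $G$ and $a_1,\dots,a_i$. The vector $h_i$ is independent of it.

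Fix $i$. For each factor $\Delta_s$ of the function $F$ in (9), define $\gamma_s\in Y_i^\perp$ as follows: $2\gamma_s^Th$ is the derivative of $\log\Delta_s$ at $M^{i-1}$ in the direction $Q_ihe_{a_i}^TP_i$ of block $i$. Put
$$\Gamma_i:=\Big\|\sum_s\gamma_s\Big\|^2+\sum_s\|\gamma_s\|^2.$$
Since $\|P_ie_{a_i}\|\le1$, Lemmas 2 and 3(a) bound the expectation of this quantity under $\Pr_{i-1}$ by $4q$. Lemma 5 then gives
$$\mathrm E[\Gamma_i;\,\mathcal A_{i-1}]\le5q. \tag{15}$$

Next, $\mathrm{tr}(G_i^TN_i)=\lambda\gamma_0^Th_i$, where
$$\gamma_0:=(I-Q_i)G_ie_{a_i}+Q_iG_i(I-P_i)e_{a_i}.$$
The two summands are orthogonal, and it follows that $\|\gamma_0\|^2\le\|G_i\|^2\omega_i$. Also
$$\|N_i\|_F^2\le\lambda^2\big(\|(I-Q_i)h_i\|^2+\omega_i\big).$$

With sums over $s\ge1$, define
$$\psi_i:=\lambda\Big(\gamma_0+2\sum_s\gamma_s\Big)^Th_i,\qquad\chi_i:=2\lambda^2\sum_s(\gamma_s^Th_i)^2+\tfrac12\|N_i\|_F^2.$$
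By Lemma 3(c),
$$Z_i-Z_{i-1}\ge\psi_i-\chi_i\qquad\text{whenever }\chi_i\le1/2.$$
By (3), $\mathrm E[\psi_i\mid\mathcal G_{i-1}]=0$. If $\|G_i\|\le3\sqrt w$, then both $\mathrm E[\psi_i^2\mid\mathcal G_{i-1}]$ and $\mathrm E[\chi_i\mid\mathcal G_{i-1}]$ are at most $18\,b_i$, where
$$b_i:=\lambda^2\Big(\omega_i+\frac{q+1+\Gamma_i}{w}\Big).$$

Let $\delta:=10^{-6}$. Call $i$ *regular* if $\mathcal A_{i-1}$ holds, $\max_j\|G_j\|\le3\sqrt w$, and $b_1+\dots+b_i\le\delta$. This event belongs to $\mathcal G_{i-1}$, and the regular indices form an initial segment.

Apply Doob's inequality to the partial sums of the $\psi_i$ over regular indices, and Markov's inequality to the corresponding sum of the $\chi_i$. Outside an event of probability at most $(400+20)\cdot18\,\delta<0.01$, all these sums are at most $1/20$ in absolute value. In that case $Z_i\ge-1/10$ for every regular $i$.

By Lemma 6, (15) and Markov's inequality, $\sum_ib_i1_{\mathcal A_{i-1}}\le\delta$ except with probability
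$$\frac{Ck\lambda L}{\sqrt w}+\frac{Ck^2\lambda^2}{\delta w}.$$
Moreover $\Pr(\|G_j\|>3\sqrt w)\le\exp(-w/2)$ for each $j$ [7]. For large $C_0$, all the exceptional events together have probability at most $0.1$. Outside them, $\mathcal A_{i-1}$ implies that $i$ is regular, and hence that $\mathcal A_i$ holds. By induction $\mathcal A_k$ holds.

Finally, the last batch does not change $\tau_q$, so $\tau_q(M^k)$ is independent of $a_{k+1}$. When run on $M^k$, the algorithm is therefore correct with probability at most $1/w$. By Lemma 5, its probability of being wrong under $\Pr_k$ is at least
$$\exp(-1/10)\,(0.9-1/w)\ge4/5.\qquad\square$$

Our main result follows by choosing the parameters.

**Theorem 2** *There is an absolute constant $c_*>0$ with the following property. For all large $n$ and all $t\ge18\log_2n$, there is a distribution on linear programs with $n$ variables, each supplied with a central point of gap at most $2^t$. On this distribution, any randomized algorithm that makes at most*
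$$c_*\,\frac{\min\{n^{1/5}t^{2/5},\ n^{1/3}\}}{(\log_2n)^2}$$
*Newton and product queries returns a feasible solution of (P) within $2^{-t}$ of the optimal value with probability at most $1/4$.*

**Proof.** Let $q$ be the integer part of the displayed number. Put
$$k=(q+1)L,\qquad w=\Big\lfloor\frac{n-2}{2k+2}\Big\rfloor,\qquad\lambda=\max\Big\{4\theta,\ \frac{20k\theta}{t}\Big\}.$$
Since $\theta^2=O(L)$,
$$k^3\lambda^2L^2\le C\max\{k^3L^3,\ k^5L^3/t^2\}\le Cc_*^3\,n.$$
For small $c_*$, the hypothesis of Theorem 1 holds, and in particular $\lambda\le w$.

We have $\Lambda\le t/20$. So the initial gap of (4) satisfies
$$n\Omega^2=n^9\exp(6\Lambda)\le2^t,$$
and also $2^{-t}\le\exp(-4\Lambda)/n$.

The hypothesis of Lemma 1 fails with probability at most $2n^2\exp(-9L/2)<1/20$. When it holds, a solution of the required accuracy determines $a_{k+1}$. For each value of the random seed, Theorem 1 therefore bounds the probability of success by $1/5+1/20$. Averaging over the seed, as in [20], gives the result. □

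In particular, an algorithm in this model that always attains precision $t$ needs that many queries in expectation on some problem, up to a constant factor. Taking $t\ge n^{1/3}$ shows that an exact solution requires $\Omega(n^{1/3}/\log^2n)$ queries.

Call a problem *well conditioned* if its data have norm at most $n^C$ and both (P) and (D) remain feasible under every perturbation of the data of norm at most $n^{-C}$.

**Corollary 1** *For $t=\lceil18\log_2n\rceil$, the bound $\Omega(n^{1/5}/\log^2n)$ holds for randomized algorithms that are only required to succeed, with probability $1/2$, on well-conditioned problems. In particular, no algorithm in our model attains precision $t$ on all such problems with a number of queries polynomial in $t$ and $\log n$.*

**Proof.** Here $\Omega=n^{O(1)}$. Suppose the hypothesis of Lemma 1 holds, as it does with probability at least $19/20$. Then the data, the starting point and the inverse of the submatrix in (A2) all have norm $n^{O(1)}$. The starting primal variables and dual slacks are at least 1.

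After a perturbation of norm $n^{-C}$, the starting multipliers remain dual feasible. Primal feasibility is restored by a change of less than 1 in the variables of (A2). So the problem is well conditioned. The algorithm thus succeeds on our distribution with probability at least $19/40>1/4$, and Theorem 2 applies. □

## 7 Concluding remarks

We have shown that Newton systems, however they are scaled and randomized, do not give a logarithmic iteration bound for all linear programs. Within this model, a rigorous form of the $O(t\log n)$ prediction of [15] must assume something about the problem, and polynomially bounded conditioning is not enough.

The result counts queries. It is not a lower bound on running time, and it does not apply to methods that read the entries of $A$ or of a factorization without charge.

It also does not determine the worst-case complexity. At polynomial accuracy our exponent is $1/5$, while the algorithm of [15] gives $1/2$. In particular, we have not excluded a randomized algorithm with the other bound anticipated in [15], namely $O(n^{0.25}t)$.

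The exponent $1/5$ arises as follows, ignoring logarithms. A chain of $k$ links is visible at polynomial accuracy when $\lambda$ is about $k$. Hiding all $k$ links from $k$ queries takes blocks of order $k^2\lambda^2$, and there are $k$ blocks. We expect that filling each block with a random permutation of false links would allow blocks of order $k\lambda^2$, and so give the exponent $1/4$. We have not proved this. Our argument can add a link at a random position, but that construction would also require existing links to be removed.

Finally, [15] suggests comparing the distribution at later iterations with the initial one through a Radon–Nikodym derivative. For matrices with Gaussian blocks as in (A1) and (A2), Lemma 2 identifies the derivative conditional on the history: it is a product of determinants of normal equations, one for each Newton step. Lemmas 3 and 4 hold for every algorithm in the model, and they may also be useful for upper bounds.
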